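# ESTIMATING A FINITE MIXTURE FROM JOINT AND MARGINAL SAMPLES: EXACT MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $(X,Y)$ follow a mixture of at most $K\ge2$ members of a known, smooth, strongly identifiable family, in which $X$ and $Y$ are each governed by one bounded parameter. The components need not be separated. From $n$ pairs, the mixing distribution can be estimated in Wasserstein distance at the minimax rate $n^{-1/(4K-2)}$. We show that $p$ further observations of $X$ and $q$ of $Y$ change this rate to
$$n^{-1/(2K)}+(n+p)^{-1/(4K-2)}+(n+q)^{-1/(4K-2)}.$$
Marginal data can therefore nearly double the exponent, although they cannot identify the mixture. More generally, we find the minimax rate in every fixed dimension, for every collection of independent samples on subsets of the coordinates. We also prove that any estimators of the marginal mixing distributions can be joined at an additional cost of order $n^{-1/(2K)}$. For normal location mixtures with identity covariance and bounded means, where $X$ and $Y$ are vectors of arbitrary length, we obtain the minimax rates for both the mixing distribution and the joint density.

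KEYWORDS. Cayley–Bacharach property, Hyperbolic cross, Minimum distance, Missing data, Mixing distribution, Wasserstein distance.

SHORT TITLE. Mixtures with marginal samples.

## 1. INTRODUCTION

Consider $n$ independent copies of a pair $(X,Y)$, supplemented by independent samples of $p$ values of $X$ alone and $q$ values of $Y$ alone. How much do the unpaired values tell us about the joint distribution?

Hall and Neumeyer (2006) raised this question for smooth densities. They estimated the marginals from the pooled data and linked them through an estimated copula. They argued that in a properly multivariate problem the extra data leave convergence rates unchanged, and they obtained fast rates when the copula is very smooth or nearly uniform. For regular functionals, marginal information reduces asymptotic variance while the rate remains $n^{-1/2}$; see Bickel, Ritov and Wellner (1991) and Berrett (2024).

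We answer the question for finite mixtures, where the outcome is quite different. Here the marginals are harder to estimate than the structure that links them. Extra data change the exponent of convergence, and no assumption of weak dependence is needed for this to happen.

The theory for complete data is well developed. Following work of Chen (1995), Heinrich and Kahn (2018) showed that a univariate mixing distribution with at most $K$ atoms has minimax rate $n^{-1/(4K-2)}$. Wu and Yang (2020) attained this rate for normal mixtures by a method of moments. Doss, Wu, Yang and Zhou (2023) found the rate $(d/n)^{1/4}+n^{-1/(4K-2)}$ for $d$-variate normal location mixtures, and Wei, Mukherjee and Nguyen (2023) treated more general multivariate kernels. In all these results the exponent $1/(4K-2)$ persists.

That exponent turns out to be the first term of a sequence. Define
$$D(t)=\lfloor 2^{2-t}K\rfloor+t-2,\qquad 1\le t\le 1+\log_2K, \tag{1.1}$$
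so that $D(1)=2K-1$, $D(2)=K$ and $D(3)=\lfloor K/2\rfloor+1$. Under the regularity conditions of section 3.1, worst-case accuracy $\epsilon$ is attainable exactly when, for each $t$ in this range, every set of $t$ coordinates is observed together at least of order $\epsilon^{-2D(t)}$ times. Larger sets need never be observed together. This is Theorem 1. Theorem 2 shows that, at each individual mixture, any error beyond order $n^{-1/(2K)}$ can be attributed to the marginals. Theorem 3 extends both main rates of Doss et al. (2023) to arbitrary $p$ and $q$.

Several ingredients have precedents. It is known that a distribution with $K$ atoms is determined by its marginals of order about $\log_2K$; compare Wigderson and Yehudayoff (2016) and De, O'Donnell and Servedio (2018). Sauer (2018) showed that the monomials in a hyperbolic cross interpolate on every point set of a given size, leaving stability aside. In super-resolution, Diab and Batenkov (2026) related the conditioning of a cluster of points to the algebraic variety that contains it, lines being the worst case. The special role of lines is classical in Cayley–Bacharach theory (Eisenbud, Green and Harris, 1996). What we add are inequalities that weigh each marginal separately and hold uniformly over all configurations, however the atoms merge or their weights vanish. As far as we know, these inequalities and the resulting rates with marginal data are new.

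## 2. METHODOLOGY

Let $Z=(Z_1,\ldots,Z_k)$. Given $\theta\in[0,1]^k$, let $Z$ have a known density $f(z\mid\theta)$, continuous in $\theta$, with respect to a fixed measure $dz$. For each nonempty $T\subseteq\{1,\ldots,k\}$, suppose that the distribution function of $Z_T=(Z_j)_{j\in T}$ depends on $\theta$ only through $\theta_T$, and write it as $F_T(z\mid\theta_T)$.

The unobserved $\theta$ has distribution $G\in\mathcal G_K$, the class of probability measures on $[0,1]^k$ with at most $K$ atoms. Put $F_{T,G}=\int F_T(\cdot\mid\theta_T)\,dG(\theta)$, and let $G_j$ be the $j$th marginal of $G$. Loss is measured by the Wasserstein distance
$$W(G,G')=\sup\Big\{\int g\,d(G-G'):\ g\text{ is 1-Lipschitz}\Big\}.$$

For each nonempty $S\subseteq\{1,\ldots,k\}$ we have $n_S\ge0$ copies of $Z_S$, all observations being independent. The coordinates in $T$ are thus seen together
$$N_T=\sum_{S\supseteq T}n_S$$
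times. Let $\widehat F_T$ be the empirical distribution function of those $N_T$ values. Our first estimator is
$$\widehat G=\mathop{\rm argmin}_{G'\in\mathcal G_K}\ \max_{T:\,N_T\ge1}\ N_T^{1/2}\,\big\|\widehat F_T-F_{T,G'}\big\|_\infty . \tag{2.1}$$
It is a weighted version of the minimum distance estimator of Deely and Kruse (1968) and Chen (1995).

Information about the marginals may also come from other sources, such as parametric models (Spiegelman and Park, 2003) or more precise measurements. Suppose it has been summarised in probability measures $\widetilde G_1,\ldots,\widetilde G_k$ on $[0,1]$ that estimate $G_1,\ldots,G_k$. Suppose also that we have $n\ge1$ complete vectors, with empirical distribution function $\widehat F$. Writing $F_G$ for the distribution function of $Z$, our second estimator is
$$\check G=\mathop{\rm argmin}_{G'\in\mathcal G_K}\Big\{\sum_{j=1}^kW(G'_j,\widetilde G_j)+\big\|\widehat F-F_{G'}\big\|_\infty^{1/K}\Big\}. \tag{2.2}$$

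By Scheffé's lemma both criteria are continuous on the compact set $\mathcal G_K$, and so measurable minimisers exist. We make no claim about computational efficiency.

## 3. THEORETICAL PROPERTIES

*3.1. General issues.* The exponents in (1.1) can be anticipated by counting atoms. Two members of $\mathcal G_K$ are hard to distinguish when their difference is a finite-difference operator of high order. That operator may use at most $2K$ points. Along one axis, $2K$ points give order $2K-1$. To be invisible in both marginals of a pair, the operator can be differenced once more in the second coordinate. This doubles the number of points, leaving orders $K-1$ and $1$, with total $K$. Each further coordinate doubles the cost again, which leads to $D(t)$. The main task is to prove that no other configuration is worse.

We assume the following version of strong identifiability:

> For each $T$ and $z$, the function $F_T(z\mid\cdot)$ has $2Kk$ continuous derivatives. For each $T$, the functions $z\mapsto\partial_\theta^\beta F_T(z\mid\theta_T)$, indexed by $\beta\in\{0,\ldots,2K-1\}^T$ and $\theta_T\in[0,1]^T$, are linearly independent. $\qquad$ (3.1)

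For lower bounds we also require that:

> For each $z$, the function $f(z\mid\cdot)$ has $2K$ continuous derivatives. For some $\eta>0$, the integrals $\int\{\partial_\theta^\beta f(z\mid\theta)\}^2f(z\mid0)^{-1}dz$ are bounded over $\theta\in[0,\eta]^k$ and $|\beta|<2K$. $\qquad$ (3.2)

Both conditions hold for normal and multivariate $t$ location families, including the Cauchy, with any known nonsingular scatter matrix. They also hold for independent Poisson variables with means $1+\theta_j$. In each case (3.2) is a direct calculation. For (3.1), take Fourier transforms or generating functions, and use the linear independence of the functions $\xi^\beta e^{\theta\cdot\xi}$.

*3.2. Arbitrary patterns of marginal data.* Write $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

**Theorem 1.** *Assume* (3.1) *and* (3.2). *Then, for all sample sizes $n_S\ge0$,*
$$\inf_{\bar G}\ \sup_{G\in\mathcal G_K}E\,W(\bar G,G)\ \asymp\ \max_{T:\ 1\le|T|\le1+\log_2K}\,(1+N_T)^{-1/\{2D(|T|)\}}, \tag{3.3}$$
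*where the infimum is over all estimators and the constants depend only on $K$, $k$ and $f$. The upper bound needs only* (3.1), *and is attained by the estimator at* (2.1).

For $k=2$, $K\ge2$ and $n\ge1$, the rate is
$$n^{-1/(2K)}+(n+p)^{-1/(4K-2)}+(n+q)^{-1/(4K-2)}. \tag{3.4}$$
Extra data on just one component therefore leave the worst-case rate unchanged. The rate improves as soon as both $p/n$ and $q/n$ diverge. The improvement is complete when $p$ and $q$ reach order $n^{2-1/K}$.

More generally, suppose we have $n$ complete vectors and unlimited data on all sets of fewer than $t$ coordinates, where $t\le\min(k,1+\log_2K)$. Since $D$ is decreasing, the rate is then $n^{-1/\{2D(t)\}}$.

*3.3. Separating the marginals from the dependence.* The next result concerns each individual $G$, and does not depend on how the marginal estimators were obtained.

**Theorem 2.** *There is a constant $C$, depending only on $K$ and $k$, such that for all $G,G'\in\mathcal G_K$,*
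$$W(G,G')\le C\bigg\{\sum_{j=1}^kW(G_j,G'_j)+\max_{|\alpha|\le K}\Big|\int\theta^\alpha\,d(G-G')\Big|^{1/K}\bigg\}. \tag{3.5}$$
*If* (3.1) *holds then, for every $G\in\mathcal G_K$ and any estimators $\widetilde G_j$, possibly depending on the complete vectors, the estimator at* (2.2) *satisfies*
$$E\,W(\check G,G)\le C'\Big\{n^{-1/(2K)}+\sum_{j=1}^kE\,W(\widetilde G_j,G_j)\Big\}, \tag{3.6}$$
*where $C'$ depends only on $K$, $k$ and $f$. If also* (3.2) *holds and $K,k\ge2$, the term $n^{-1/(2K)}$ cannot be improved in the worst case, even when $G_1,\ldots,G_k$ are known.*

Suppose, for example, that each $\theta_j$ can be measured without error, though only one coordinate at a time. The empirical distribution of $p$ such measurements has risk at most $p^{-1/2}$. By (3.6), only $n^{1/K}$ measurements per coordinate suffice to improve the rate from $n^{-1/(4K-2)}$ to $n^{-1/(2K)}$.

*3.4. High-dimensional components and the joint density.* Now let $X$ and $Y$ have lengths $d_1$ and $d_2$. Given $\theta=(\theta_X,\theta_Y)$, let $(X,Y)$ be normal with mean $\theta$ and identity covariance. Let $G$ range over distributions with at most $K$ atoms, each satisfying $|\theta_X|\le1$ and $|\theta_Y|\le1$. Norms and Wasserstein distances are Euclidean. Write $f_G$ for the joint density, and put $N_1=n+p$ and $N_2=n+q$.

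**Theorem 3.** *Let $K\ge2$. For all $n,d_1,d_2\ge1$ and $p,q\ge0$, with constants depending only on $K$,*
$$\inf_{\bar G}\sup_GE\,W(\bar G,G)\asymp\min\bigg[1,\ n^{-1/(2K)}+\sum_{j=1}^2\Big\{(d_j/N_j)^{1/4}+N_j^{-1/(4K-2)}\Big\}\bigg], \tag{3.7}$$
$$\inf_{\bar f}\sup_GE\int|\bar f-f_G|\asymp\min\bigg[1,\ n^{-1/2}+\sum_{j=1}^2\min\Big\{(d_j/n)^{1/2},\,(d_j/N_j)^{1/4}\Big\}\bigg]. \tag{3.8}$$

Given enough marginal data, the number of pairs required is thus free of dimension for both targets. For the density, the $j$th term improves only when $N_j$ exceeds $n^2/d_j$. The reason is that a weak signal in $X$ enters the distribution of $X$ quadratically, but can enter the joint distribution linearly through its correlation with $Y$.

## 4. NUMERICAL ILLUSTRATION

The table gives the exponent $2D(t)$. By Theorem 1, worst-case accuracy $\epsilon$ calls for of order $\epsilon^{-2D(t)}$ joint observations of each set of $t$ coordinates. A dash means that none are needed.

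| $K$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| 2 | 6 | 4 | – | – | – |
| 3 | 10 | 6 | – | – | – |
| 4 | 14 | 8 | 6 | – | – |
| 8 | 30 | 16 | 10 | 8 | – |
| 16 | 62 | 32 | 18 | 12 | 10 |

A study that collects only complete vectors must pay the price in the first column for all of them.

The first row arises from two simple examples. Masses $\frac14,\frac34$ at $0,2\epsilon$, and masses $\frac34,\frac14$ at $\epsilon,3\epsilon$, first differ in their third moments. Equal masses on the two diagonals of a square of side $\epsilon$ have identical marginals, and their covariances differ by $\epsilon^2/2$.

These figures describe orders of magnitude only. Our constants grow rapidly with $K$, and the one in (3.5) is obtained by compactness and is not explicit.

## APPENDIX: Proofs of theorems

*A.1. Preliminaries.* Put $m=2K$. Given $G,G'\in\mathcal G_K$, let $\sigma=G-G'$ and $\sigma(g)=\int g\,d\sigma$. Let $\Omega$ be the union of the two supports, so that $|\Omega|\le m$. Until section A.5 we use the maximum norm, which changes $W$ by at most a factor $k^{1/2}$. Constants $C,c>0$ may change from line to line. A polynomial is called *bounded* if its degree and coefficients are bounded uniformly over the configurations under discussion.

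With $A$ ranging over nonempty proper subsets of $\Omega$,
$$\max_A|\sigma(A)|\,{\rm dist}(A,\Omega\setminus A)\le W(G,G')\le m\,\max_A|\sigma(A)|\,{\rm dist}(A,\Omega\setminus A). \tag{A.1}$$
For the first inequality take $g=\min\{{\rm dist}(\cdot,\Omega\setminus A),\,{\rm dist}(A,\Omega\setminus A)\}$. For the second, let $g_1<g_2<\cdots$ be the values on $\Omega$ of a 1-Lipschitz function $g$, and put $A_i=\{g>g_i\}$. Then $\sigma(g)=\sum_i(g_{i+1}-g_i)\,\sigma(A_i)$, and $g_{i+1}-g_i\le{\rm dist}(A_i,\Omega\setminus A_i)$.

If for each $a\in A$ and $b\in\Omega\setminus A$ a function $\ell_{ab}$ satisfies $\ell_{ab}(a)=1$ and $\ell_{ab}(b)=0$, then on $\Omega$,
$$1_A=1-\prod_{a\in A}\Big(1-\prod_{b\in\Omega\setminus A}\ell_{ab}\Big). \tag{A.2}$$
Taking $\ell_{ab}$ affine shows that $1_A$ agrees with a bounded polynomial whenever $\Omega$ lies in a fixed box and $A$ is at least a fixed distance from its complement.

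Define the hyperbolic cross $\mathcal H=\{\alpha\in\{0,1,\ldots\}^k:\prod_j(\alpha_j+1)\le m\}$, and let $t(\alpha)$ be the number of nonzero entries of $\alpha$. For $0\ne\alpha\in\mathcal H$,
$$2^{t(\alpha)}\le m,\qquad|\alpha|\le D\{t(\alpha)\}. \tag{A.3}$$
To obtain the second bound, apply repeatedly the inequality $x+y\le2+xy/2$, valid for $x,y\ge2$. With $t=t(\alpha)$ this gives $|\alpha|+t\le2(t-1)+2^{1-t}m$. Also, $D$ is decreasing on the range in (1.1), because $D(t)-D(t+1)=\lfloor x\rfloor-\lfloor x/2\rfloor-1$ with $x=2^{1-t}m\ge4$.

*A.2. A moment inequality.* Our first lemma is a uniformly stable form of Sauer's (2018) interpolation property. Its proof adapts the contraction argument used for division of convergent power series.

**Lemma 1.** *On any set of at most $m$ points of $[0,m]^k$, a bounded polynomial $Q$ agrees with a bounded polynomial $\sum_{\alpha\in\mathcal H}c_\alpha u^\alpha$ that involves only the variables occurring in $Q$.*

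*Proof.* By projecting the points onto the variables that occur in $Q$, we may ignore the last requirement. Let $\Gamma=\{0,\ldots,m\}^k$ and $B=|\Gamma|$. For $\alpha\in\Gamma\setminus\mathcal H$ there are more than $m$ indices $\beta\le\alpha$. Hence some nonzero $R_\alpha=\sum_{\beta\le\alpha}a_{\alpha\beta}u^\beta$ vanishes at all the points.

The additive function $\omega(\beta)=\sum_j\beta_j(m+1)^{j-1}$ is injective on $\Gamma$. For $s\ge m$ define
$$\Big\|\sum c_\beta u^\beta\Big\|=\sum|c_\beta|\,s^{\omega(\beta)}.$$
This norm dominates the supremum over $[0,m]^k$. The ratio of the norms of two given nonzero terms of $R_\alpha$ lies in $[1/(2B),2B]$ only when $\log s$ lies in an interval of length at most $2\log(2B)$. There are at most $B^3$ such intervals. We can therefore choose $s\in[m,C]$ avoiding all of them, with $C$ independent of the points.

Each $R_\alpha$ now has a term $a_{\alpha\beta^*}u^{\beta^*}$ whose norm is at least twice that of the sum of the other terms. Multiplying $R_\alpha$ by $u^{\alpha-\beta^*}/a_{\alpha\beta^*}$ shows that, at the given points, $u^\alpha$ agrees with a polynomial of at most half its norm. Every monomial outside $\mathcal H$ is a multiple of such a $u^\alpha$, and so has the same property.

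It follows that $Q=P_1+Q_1$ at the points, where $P_1$ has exponents in $\mathcal H$, $\|P_1\|\le\|Q\|$ and $\|Q_1\|\le\frac12\|Q\|$. Repeat with $Q_1$, and so on. The remainders tend to zero, and $\sum_iP_i$ has norm at most $2\|Q\|$. $\square$

The next lemma carries this reduction through all the scales present in $\Omega$. Heinrich and Kahn (2018) also used a hierarchy of scales, in one dimension. Here we must keep track of the set of variables on which each term depends.

**Lemma 2.** *For all $G,G'\in\mathcal G_K$,*
$$W(G,G')\le C\max_{0\ne\alpha\in\mathcal H}|\sigma(\theta^\alpha)|^{1/D\{t(\alpha)\}}.$$

*Proof.* Fix $A$, and let $r={\rm dist}(A,\Omega\setminus A)\in(0,1]$. For each $j$, list the distinct values of $\theta_j$ on $\Omega$ in increasing order, and call their successive differences *gaps*. For $0<\rho\le1$ and $\theta\in\Omega$, define
$$u_{j\rho}(\theta)=\sum\min(g/\rho,\,1),$$
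the sum being over the gaps $g$ in coordinate $j$ that lie to the left of $\theta_j$. Then $u_\rho=(u_{1\rho},\ldots,u_{k\rho})$ maps $\Omega$ injectively into $[0,m]^k$, and $u_1$ is a translate of $\theta$.

Values of $\theta_j$ that differ by at least $r$ have values of $u_{jr}$ that differ by at least 1. By (A.2) and Lemma 1, the following statement therefore holds for $\rho=r$:
$$1_A=\text{const.}+\sum_{0\ne\alpha\in\mathcal H}c_\alpha u_\rho^\alpha\quad\text{on }\Omega,\qquad|c_\alpha|\le C(\rho/r)^{D\{t(\alpha)\}}. \tag{A.4}$$

Suppose (A.4) holds at some $\rho\ge r$, and let $\rho'\in(\rho,1]$ be such that no gap lies in $(\rho,\rho')$. Put $\lambda=\rho'/\rho$. Call a gap *long* if it is at least $\rho'$, and let $b_j(\theta)$ count the long gaps to the left of $\theta_j$. Then
$$u_{j\rho}=\lambda\{u_{j\rho'}-(1-\lambda^{-1})\,b_j\}.$$

Regard $b_j$ as a function of $u_{j\rho'}$, and consider its divided differences of positive order over consecutive nodes. Such a difference is zero if its nodes span no long gap. Otherwise the denominator in its recursive definition is at least 1. By induction on the order, all these differences are bounded. Newton's formula then shows that $b_j$ is a bounded polynomial in $u_{j\rho'}$.

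Hence $u_\rho^\alpha$ equals $\lambda^{|\alpha|}$ times a bounded polynomial in those $u_{j\rho'}$ for which $\alpha_j\ne0$. By Lemma 1,
$$u_\rho^\alpha=\lambda^{|\alpha|}\sum_{\beta\in\mathcal H:\ t(\beta)\le t(\alpha)}c_{\alpha\beta}\,u_{\rho'}^\beta,\qquad|c_{\alpha\beta}|\le C.$$
For each $\beta\ne0$ in this sum, (A.3) and the monotonicity of $D$ give
$$(\rho/r)^{D\{t(\alpha)\}}\lambda^{|\alpha|}\le(\rho'/r)^{D\{t(\alpha)\}}\le(\rho'/r)^{D\{t(\beta)\}}.$$
Thus (A.4) holds at $\rho'$, with a larger constant.

There are fewer than $km$ gaps, so at most $km$ steps take us to $\rho=1$. Expand $u_1^\alpha$ in monomials $\theta^\beta$ with $\beta\le\alpha$, and use $\sigma(1)=0$, to obtain
$$|\sigma(A)|\le C\max_{0\ne\alpha\in\mathcal H}r^{-D\{t(\alpha)\}}\,|\sigma(\theta^\alpha)|.$$
Since $|\sigma(A)|\le1$, the maximising $\alpha$ satisfies $\{r\,|\sigma(A)|\}^{D\{t(\alpha)\}}\le C\,|\sigma(\theta^\alpha)|$. The lemma follows from (A.1). $\square$

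*A.3. Proof of Theorem 1.* We first show that, if $\alpha\in\{0,\ldots,m-1\}^k$ has its nonzero entries in $T$, then
$$|\sigma(\theta^\alpha)|\le C\,\|F_{T,G}-F_{T,G'}\|_\infty. \tag{A.5}$$

For $j\in T$ choose nodes $x_{j1},\ldots,x_{jm}\in[0,1]$, with repetitions allowed, that include all values of $\theta_j$ on $\Omega$. For $\beta\in\{0,\ldots,m-1\}^T$, let $g[x;\beta]$ be the tensor-product divided difference of $g(\theta_T)$ based on the first $\beta_j+1$ nodes in each coordinate $j$. Newton's formula gives $\sigma(g)=\sum_\beta c_\beta\,g[x;\beta]$, where the $c_\beta$ do not depend on $g$.

These divided differences are an invertible linear transform of the corresponding Hermite interpolation data. By (3.1), the functions $z\mapsto F_T(z\mid\cdot)[x;\beta]$ are therefore linearly independent. Their values at some $m^{|T|}$ points $z$ form a nonsingular matrix. Divided differences are continuous in the nodes, so the inverse of this matrix is bounded in a neighbourhood of $x$. Finitely many such neighbourhoods cover all arrays of nodes. Hence $\max_\beta|c_\beta|\le C\|F_{T,G}-F_{T,G'}\|_\infty$. Taking $g=\theta^\alpha$, whose divided differences are bounded, proves (A.5).

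*Upper bound.* Let $\Delta$ be the value of the criterion at (2.1) for the true $G$. The empirical distribution function of $N$ independent, identically distributed vectors of fixed length has expected uniform error at most $CN^{-1/2}$, whatever their distribution (Kiefer, 1961). Thus $E\Delta\le C$. By the triangle inequality,
$$N_T^{1/2}\,\|F_{T,\widehat G}-F_{T,G}\|_\infty\le2\Delta.$$
Let $0\ne\alpha\in\mathcal H$, and let $T$ index its nonzero entries. Then $|T|\le1+\log_2K$ by (A.3), and (A.5) gives
$$E\Big|\int\theta^\alpha\,d(\widehat G-G)\Big|\le C(1+N_T)^{-1/2};$$
when $N_T=0$ this is trivial. Lemma 2 and Jensen's inequality now give the upper bound.

*Lower bound.* Fix $T$ with $t=|T|\le1+\log_2K$. Let $\alpha$ vanish outside $T$, and on $T$ have one entry equal to $\lfloor2^{1-t}m\rfloor-1$ and the others equal to 1. Then $\alpha\in\mathcal H$, every entry on $T$ is positive, and $|\alpha|=D=D(t)$. For $0<\epsilon\le\min(\eta,1)/m$, define
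$$G_\pm=2^{1-D}\sum_{\beta\le\alpha:\ (-1)^{|\beta|}=\pm1}\ \prod_j\binom{\alpha_j}{\beta_j}\,\delta_{\epsilon\beta}. \tag{A.6}$$
These are probability measures. Each has at most $K$ atoms, because the numbers of even and odd points in a lattice box differ by at most one. Their supports are at distance $\epsilon$, so $W(G_+,G_-)\ge\epsilon$.

Up to the factor $\pm2^{1-D}$, the measure $G_+-G_-$ is the forward difference operator of order $\alpha$ and step $\epsilon$, evaluated at the origin. It annihilates every function that is free of some $\theta_j$ with $j\in T$. Hence $Z_S$ has the same distribution under $G_+$ and $G_-$ unless $S\supseteq T$.

The two densities of the complete vector differ by $\pm2^{1-D}\epsilon^D$ times an average of $\partial^\alpha f(\cdot\mid\theta)$ over $\theta\in[0,\eta]^k$. The density under $G_+$ is at least $2^{1-D}f(\cdot\mid0)$. By (3.2) and Jensen's inequality, the chi-squared divergence of the law under $G_-$ from that under $G_+$ is at most $C\epsilon^{2D}$. The same bound holds for every marginal. The Kullback–Leibler divergence for the whole dataset is therefore at most $CN_T\epsilon^{2D}$.

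Take $\epsilon=c(1+N_T)^{-1/(2D)}$ with $c$ small. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) shows that the minimax risk is at least a constant multiple of $\epsilon$. Maximising over $T$ completes the proof. $\square$

*A.4. Proof of Theorem 2.* A classical fact is that a signed measure on at most $2K+1$ points of the plane, whose moments of degree at most $K$ vanish, is carried by a line. We need a limiting version in which points may merge and masses may be unbounded.

**Lemma 3.** *Let $K\ge0$. For $\nu\ge1$, let $\sigma_\nu$ be a signed measure on a set $\Omega_\nu$ of $s\le2K+1$ labelled points of the plane, each of which converges as $\nu\to\infty$. Write $\Omega_\nu(b)$ for the points that converge to $b$. Suppose $\sigma_\nu(P)\to0$ for every polynomial $P$ of degree at most $K$. Then there are a subsequence and a line such that, for every $b$ off that line and every polynomial $P$,*
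$$\sigma_\nu\big(P\,1_{\Omega_\nu(b)}\big)\to0. \tag{A.7}$$

*Proof.* We pass to subsequences without further comment.

*Step 1: the limit space.* Let $V_\nu$ be the space of signed measures on $\Omega_\nu$, regarded as functionals on polynomials in $(x,y)$. Give $\tau\in V_\nu$ the Euclidean norm of the vector $\{\tau(x^ay^{a'})\}_{a,a'<s}$. If $(x_i,y_i)$ are the points, the bounded monic polynomials $\prod_i(x-x_i)$ and $\prod_i(y-y_i)$ vanish on $\Omega_\nu$. Division by them shows that $|\tau(P)|\le C_P\|\tau\|$ for every polynomial $P$, uniformly in $\nu$.

Orthonormal bases of the $V_\nu$ may therefore be assumed to converge pointwise. Their limits span an $s$-dimensional space $V$, which contains every pointwise limit of elements of the $V_\nu$. This space is invariant under multiplication by polynomials, defined by $(P\tau)(Q)=\tau(PQ)$. If bounded polynomials $P_\nu$ vanish on $\Omega_\nu$ and converge to $P$, then $PV=0$. In particular, multiplication by $x$ and by $y$ are commuting operators with real eigenvalues. They can be simultaneously triangularised on any invariant subspace.

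Identify a line with its affine equation $\ell$, normalised to have a gradient of unit length. For an invariant subspace $U\subseteq V$ put $e_U(\ell)=\dim\{\tau\in U:\ell\tau=0\}$, and write $e=e_V$.

*Step 2: three algebraic facts.*

(i) For distinct lines, $e(\ell)+e(\ell')\le s+1$. Indeed, a functional annihilated by both is a multiple of evaluation at their intersection, or is zero if they are parallel.

(ii) If $PV=0$, and the restriction of $P$ to $\ell$ is nonzero and of degree at most $K$, then $e(\ell)\le K$. Indeed, the polynomials modulo $\ell$ and $P$ form a space of dimension at most $K$.

(iii) If $U$ is invariant, $\dim U\le2K+1$, and some nonzero $\tau\in U$ vanishes on all polynomials of degree at most $K$, then $e_U(\ell)\ge K+2$ for some line $\ell$.

Fact (iii) is known in the language of schemes (Bernardi, Gimigliano and Idà, 2011); we include a proof. A nonzero functional $\tau$ that vanishes in all degrees below $a$ generates an invariant space of dimension at least $a+1$. To see this, take a monomial of least degree that $\tau$ does not annihilate, and write it as a product of variables. If $p_i$ is the product of the first $i$ factors and $q_i$ that of the rest, the matrix $\{\tau(p_iq_j)\}$ is triangular and nonsingular.

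Thus the hypothesis of (iii) cannot hold for $K=0$, and for $K\ge1$ it suffices to find a line that annihilates $\tau$. Argue by induction on $K$. On a two-dimensional invariant subspace of $U$ the commuting operators $1,x,y$ are linearly dependent, so $e_U(\ell)\ge2$ for some line $\ell$. If $\ell\tau\ne0$, apply the induction hypothesis to $\ell\tau\in\ell U$. This gives a line $\ell'$ with $e_U(\ell')\ge e_{\ell U}(\ell')\ge K+1$. Then $\dim\ell'U\le K$, while $\ell'\tau$ vanishes in all degrees below $K$. Hence $\ell'\tau=0$, which proves (iii).

*Step 3: removing points in pairs.* Call a line *rich* if $e(\ell)\ge K+2$. By (i) there is at most one rich line. It therefore suffices to prove (A.7) whenever no rich line passes through $b$. We use induction on $K$, and may assume that $\Omega_\nu(b)$ is nonempty.

Suppose first that there is no rich line, as is automatic when $K=0$. Then $\|\sigma_\nu\|\to0$, since otherwise a limit of $\sigma_\nu/\|\sigma_\nu\|$ would contradict (iii). By (A.2), the indicator of $\Omega_\nu(b)$ agrees with a bounded polynomial, and (A.7) follows.

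Now suppose that $\ell$ is rich and misses $b$. By (i), every line through $b$ has $e\le K$. We claim that some two points outside $\Omega_\nu(b)$ are joined by lines $\ell_\nu$ whose limit misses $b$.

If not, arrange those points, of which there are at most $2K$, in pairs. Take the line through each pair, and join any unpaired point to $b$. This gives at most $K$ lines, whose limits pass through $b$ and so differ from $\ell$. Multiply their equations together with those of the lines parallel to $\ell$ through the points of $\Omega_\nu(b)$. The product vanishes on $\Omega_\nu$. Its limit, restricted to $\ell$, is nonzero and has degree at most $K$. This contradicts (ii), and proves the claim.

The measure $\ell_\nu\sigma_\nu$ lives on at most $2K-1$ points, and its moments of degree at most $K-1$ tend to zero. The corresponding limit space is contained in $V$, so each line through $b$ has $e\le K=(K-1)+1$ there. By induction, (A.7) holds for $\ell_\nu\sigma_\nu$. Finally, $1/\ell_\nu$ agrees on $\Omega_\nu(b)$ with a bounded polynomial, as one sees by expanding the identity
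$$\prod_{z\in\Omega_\nu(b)}\{1-\ell_\nu/\ell_\nu(z)\}=0\quad\text{on }\Omega_\nu(b).$$
Hence (A.7) holds for $\sigma_\nu$. $\square$

*Proof of* (3.5) *for $k=2$.* Write $\theta=(x,y)$, $W=W(G,G')$ and $M=\max_{|\alpha|\le K}|\sigma(\theta^\alpha)|$. If (3.5) fails, there is a sequence of pairs $G,G'$ along which $W>0$, both marginal distances are $o(W)$, and $M=o(W^K)$.

By (A.1), choose $A$ and $r={\rm dist}(A,\Omega\setminus A)$ with $r|\sigma(A)|\ge W/m$. Put $\mu=W/r$. Since $r\ge W/m$,
$$M=o(\mu r^K). \tag{A.8}$$
Label the points of $\Omega$. Passing to a subsequence, assume that their number and the labels in $A$ are fixed, that each coordinate difference is always zero or never zero, and that all ratios among $r$ and the nonzero coordinate differences converge in $[-\infty,\infty]$.

Points at distance $o(r)$ from one another form a *cluster*. Points whose $x$-coordinates differ by $o(r)$ form a *column*, and *rows* are defined similarly. By (A.1), each cluster $B$ has $\sigma(B)=O(\mu)$, so we may assume that $\sigma(B)/\mu$ tends to a limit $w_B$. Since $A$ is a union of clusters, some $w_B$ is nonzero. Applying (A.1) to the marginals shows that these weights sum to zero in every column and every row.

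Fix a cluster $B$ with $w_B\ne0$. The points within distance $O(r)$ of $B$ either make up all of $\Omega$, or are separated from the rest by a distance of larger order than $r$. In both cases their total limiting weight is zero. There is therefore a second cluster $B'$, with $w_{B'}\ne0$, at distance of exact order $r$ from $B$. Interchanging $x$ and $y$ if necessary, assume that $B$ and $B'$ lie in different columns.

For every other cluster in either of these two columns, define its *height* as its vertical distance from whichever of $B,B'$ shares its column. Heights are at least $cr$. Within each column, group these clusters by the order of magnitude of their height. The groups in the column of $B$ have total weight $-w_B$, so some group has nonzero weight. Among all groups of nonzero weight in the two columns, take one whose height $L$ has the smallest order. Interchanging $B$ and $B'$ if necessary, assume that it lies in the column of $B$.

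Choose $(x_0,y_0)\in B$, and change coordinates to
$$v=\big((x-x_0)/r,\ (y-y_0)/L\big).$$
Consider the limiting masses of $\sigma/\mu$ at finite limit points of $v$. Groups of height $o(L)$ have weight zero. The origin therefore has mass $w_B$, and the limit of $B'$, which is off the vertical axis, has mass $w_{B'}$. The chosen group puts nonzero mass at some other point of the vertical axis. Thus *three noncollinear points have nonzero limiting mass*. On the other hand, by (A.8), $\sigma\{P(v)\}/\mu\to0$ for every $P$ of degree at most $K$.

Some points $v$ may diverge, and we bring them back by a projective map. Choose $h(v)=1+a\cdot v$ so that $h$ is nonzero at each finite limit point, and $a$ is not orthogonal to the limiting direction of any divergent point. All the points $\tilde v=v/h(v)$ then converge. The divergent points approach the line $a\cdot\tilde v=1$, while the finite limits are mapped injectively off that line.

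Let $\tilde\sigma$ be the image of $h^K\sigma/\mu$ under this map. If $P$ has degree at most $K$, then so does $h(v)^KP\{v/h(v)\}$, and hence $\tilde\sigma(P)\to0$. Apply Lemma 3 with the polynomial $(1-a\cdot\tilde v)^K=h^{-K}$ in (A.7). It shows that the images of the three points found above are collinear. This is impossible for an invertible projective map, and so (3.5) holds for $k=2$.

*Completion of the proof.* For general $k$, there is a unit vector $a$ such that $|a\cdot(\theta-\theta')|\ge c\,|\theta-\theta'|$ for all $\theta,\theta'\in\Omega$. Indeed, for small $c=c(K,k)$ a random direction has this property with positive probability. By (A.1), $W(G,G')$ is at most a constant multiple of the distance between the two laws of $a\cdot\theta$. Put $s_j=\sum_{i\le j}a_i\theta_i$. Applying the bivariate inequality, on a larger square, to $(s_{j-1},\theta_j)$ for $j=k,\ldots,2$ proves (3.5).

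By the triangle inequality, $\sum_jW(\check G_j,G_j)+\|F_{\check G}-F_G\|_\infty^{1/K}$ is at most twice the criterion at (2.2) evaluated at $G$. Result (3.6) now follows from (3.5), (A.5) and Kiefer's bound. For the final assertion, use (A.6) with $t=2$. Those two distributions have the same univariate marginals, so revealing the marginals does not affect the two-point argument. $\square$

*A.5. Proof of Theorem 3.* We use Theorems 1.1 and 1.2 of Doss et al. (2023). They concern $N$ observations from a mixture of at most $K\ge2$ normal distributions in dimension $d$, with identity covariance and means in a fixed ball. They imply that, with constants depending on $K$, the minimax $W$-risk is at least $c\min\{1,(d/N)^{1/4}\}$, and that some density estimator has Hellinger risk, and hence $L_1$ risk, at most $C(d/N)^{1/2}$. The projection step below is also theirs.

*Upper bounds.* We may assume that $n\ge2$ and $d_j\le N_j$, since otherwise the claimed rates are of order 1. Split each of the three samples into halves, as nearly as possible.

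The matrix $\Sigma=\int\theta_X\theta_X^{\rm T}\,dG$ has rank at most $K$. Let $\widehat\Sigma$ be the average of $XX^{\rm T}-I$ over all values of $X$ in the first halves. Since $X$ is sub-Gaussian with an absolute constant, $E\|\widehat\Sigma-\Sigma\|\le C(d_1/N_1)^{1/2}$ in operator norm (Vershynin, 2018, Theorem 4.7.1). Let $\Pi$ project onto the leading $\min(K,d_1)$ eigenvectors of $\widehat\Sigma$. By Weyl's inequality, $(I-\Pi)\Sigma(I-\Pi)$ has norm at most $2\|\widehat\Sigma-\Sigma\|$. Therefore
$$\delta_1^2=\int|\theta_X-\Pi\theta_X|^2\,dG\le2K\,\|\widehat\Sigma-\Sigma\|,\qquad E\,\delta_1\le C(d_1/N_1)^{1/4}.$$
Replacing $\theta_X$ by $\Pi\theta_X$ changes $G$ by at most $\delta_1$ in $W$, and $f_G$ by at most $\delta_1$ in $L_1$. Treat $Y$ in the same way.

Conditionally on the first halves, the projected second halves follow the model of Theorem 1 with $k\le2K$, after rescaling the parameter box. A set $T$ within block $j$ has $N_T\ge cN_j$, and contributes at most $CN_j^{-1/(4K-2)}$ to (3.3). A set meeting both blocks has $|T|\ge2$ and $N_T\ge cn$, and contributes at most $Cn^{-1/(2K)}$. This proves the upper bound in (3.7).

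For (3.8), project block $j$ only if $(d_j/N_j)^{1/4}<(d_j/n)^{1/2}$. Apply the density estimator of Doss et al. to the resulting pairs from the second half, and multiply it by the standard normal density in the discarded directions. Adding the estimation and projection errors gives the upper bound.

*Lower bounds.* Restricting $\theta$ to one coordinate in each block, Theorem 1 supplies the terms $n^{-1/(2K)}$ and $N_j^{-1/(4K-2)}$ in (3.7). Taking $\theta_Y=0$ leaves only the $N_1$ values of $X$ informative, and the cited lower bound supplies the term $\min\{1,(d_1/N_1)^{1/4}\}$. The other block is symmetric.

For (3.8), first use (A.6) with $\alpha=(1,1)$, one coordinate in each block, and $\epsilon=cn^{-1/4}$. The marginal samples are uninformative, and the total divergence is at most $Cn\epsilon^4$. Writing $\phi$ for the standard normal density, the $L_1$ distance between the joint densities is
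$$\tfrac12\,\|\phi(\cdot-\epsilon)-\phi\|_1^2\ge c\,\epsilon^2.$$
This gives the term $n^{-1/2}$. It also covers the term involving $d_1$ when $d_1$ is below any fixed constant.

For larger $d_1$, fix a unit vector $b$ of length $d_2$. Let $G^{(a)}$ put equal masses at $\pm(a,b)$. Let $a$ range over an $\epsilon/2$-separated subset, of size at least $\exp(cd_1)$, of the sphere of radius $\epsilon\le1$. Relative to $G^{(0)}$, the Kullback–Leibler divergence is at most $\epsilon^2/2$ for a pair, by convexity. It is at most $\cosh(\epsilon^2)-1\le\epsilon^4$ for a value of $X$, by the chi-squared bound, and it is zero for a value of $Y$.

For any unit vector $v$ of length $d_1$, under $G^{(a)}$,
$$E\{\sin(v\cdot X)\sin(b\cdot Y)\}=e^{-1}\sin(v\cdot a)\,\sin1.$$
Taking $v$ parallel to $a-a'$ shows that distinct densities in this family are at least $c\epsilon$ apart in $L_1$. Choose
$$\epsilon=c'\min\{1,\ (d_1/n)^{1/2},\ (d_1/N_1)^{1/4}\}$$
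with $c'$ small. The total divergence, at most $n\epsilon^2+N_1\epsilon^4$, is then a small multiple of $d_1$. Fano's inequality (Tsybakov, 2009, Chapter 2) gives risk at least $c\epsilon$. The same argument applies to $Y$, and (3.8) follows. $\square$
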